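\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\R{{\bf R}}
\newcommand\bz{{\bf 0}}
\newcommand\va{{\bf a}}
\newcommand\vb{{\bf b}}
\newcommand\ve{{\bf e}}
\newcommand\vf{{\bf f}}
\newcommand\vg{{\bf g}}
\newcommand\vh{{\bf h}}
\newcommand\vr{{\bf r}}
\newcommand\vu{{\bf u}}
\newcommand\vv{{\bf v}}
\newcommand\vx{{\bf x}}
\newcommand\vy{{\bf y}}
\newcommand\vz{{\bf z}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\vzeta{\boldsymbol{\zeta}}
\title{On the complexity of completing\\ a nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An exact nonnegative factorization $A=WH$ of inner dimension
$k={\rm rank}(A)$ corresponds to a simplex nested between two polytopes.
Vavasis showed that finding the simplex is NP-hard, but that a single unknown
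vertex can be found by linear programming. We determine how far the second
result extends. We show (1) that two unknown vertices can still be found by
linear programming; (2) that with three unknown vertices the problem is
strongly NP-complete, even if all the given vertices are rows of $A$; and
(3) that if $p\ge3$ rows of $H$ and $q\ge 3$ columns of $W$ are unknown,
including both vectors of some rank-one term, then the best exponent of the
running time is $\Theta(pq)$, assuming the exponential time hypothesis. Every
other pattern of unknown rows and columns is solvable in polynomial time.
\end{abstract}

\section{Completing a nonnegative factorization}

Let $A$ be a nonnegative $m\times n$ matrix of rank $k$. The problem EXACT NMF
of Vavasis \cite{Vavasis} asks for nonnegative $W\in\R^{m\times k}$ and
$H\in\R^{k\times n}$ with $A=WH$. Vavasis proved it NP-hard by way of an
equivalent problem, INTERMEDIATE SIMPLEX, in which the rows of $H$ are the
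vertices of a simplex and the columns of $W$ describe its facets. He also
showed that one vertex can be recovered from the other $k-1$ by linear
programming \cite[Theorem~5]{Vavasis}, and he proposed a local search that
moves one vertex at a time.

One would like to strengthen such a search by moving several vertices or facets
together. A step of this kind has to solve the following problem, which also
arises when some components of a mixture are known beforehand.

\vspace{0.1in}
\underline{\bf NMF COMPLETION:} We are given a nonnegative rational $m\times n$
matrix $A$ of rank $k$, two sets $I,J\subset\{1,\ldots,k\}$, nonnegative
rational rows $H(i,:)$ for $i\notin I$, and nonnegative rational columns
$W(:,j)$ for $j\notin J$. Can the remaining rows and columns be filled with
nonnegative real numbers so that $A=WH$?

\vspace{0.1in}
We call $(k,I,J)$ the {\em pattern} of the instance. Throughout, $p=|I|$,
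$q=|J|$, and $N$ is the length of the input in bits. The case
$J=\{1,\ldots,k\}$ is the problem of finding $p$ unknown vertices, and
Vavasis's theorem treats $p=1$.

Several results would lead one to expect that every fixed $p$ is easy.
Matrices of rank two always have an exact NMF \cite{CR,Thomas}, and rank three
can be decided in polynomial time \cite{GG}. Arora, Ge, Kannan and Moitra
\cite{AGKM} solve EXACT NMF in time $N^{O(k^2)}$, and Moitra \cite{Moitra}
obtains the same order of exponent for nonnegative rank in general. Arora et
al.\ also exclude time $(mn)^{o(k)}$ under the exponential time hypothesis
(ETH), the assumption that 3-SAT needs time exponential in the number of
variables. But in their reduction, as in that of Vavasis, each encoded choice
has its own undetermined vertices. Hardness with a bounded number of unknown
vectors is known for least-squares approximation \cite{GGbiclique,Vandaele}.
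Those results concern the size of a nonzero residual and do not apply to exact
factorization.

Our main purpose is to show that the expectation fails at $p=3$. The results
cover every pattern.
\begin{itemize}
\item If $I\cap J=\emptyset$ or $\min(p,q)\le2$, then NMF COMPLETION reduces to
linear programming (Theorem~\ref{thm:two}).
\item For each fixed $p\ge3$ it is strongly NP-complete
(Theorems~\ref{thm:three} and~\ref{thm:upper}). Under ETH it then has no
algorithm with running time $f(k)N^{o(k)}$. So the lower bound of \cite{AGKM}
survives when all but three vertices are revealed.
\item If $I\cap J\ne\emptyset$ and $\min(p,q)\ge3$, then under ETH the best
exponent of $N$ for the pattern is $\Theta(pq)$ (Theorems~\ref{thm:upper}
and~\ref{thm:eth}). In particular, the exponent for $p$ unknown vertices is
$\Theta(pk)$ over the whole range $3\le p\le k$.
\end{itemize}

The second item also limits the best-known tractable case of NMF. A
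factorization is {\em separable} \cite{DS} if every row of $H$ is, up to
scaling, a row of $A$. Such rows are called {\em anchors}, and separable
factorizations can be found in polynomial time \cite{AGKM}. In our hard
instances, $k-3$ specified rows of $A$ are anchors in every exact NMF. Hence,
unless P${}={}$NP, no polynomial-time exact algorithm tolerates three missing
anchors, even if it is told the others.

Section~\ref{sec:two} recalls the geometry and solves the easy patterns.
Section~\ref{sec:three} contains the reduction, and Section~\ref{sec:exp}
determines the exponent. In Section~\ref{sec:local} we return to local search
and show that a fixed number of vertices can still be found approximately.

\section{Two unknown vertices}
\label{sec:two}

We use the equivalence of \cite[Section~2]{Vavasis} in homogeneous form. The
vector of all 1's is written $\ve$ and the coordinate vectors are written
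$\ve_i$. Fix a rational factorization $A=W_0H_0$ of inner dimension $k$, with
no condition on signs. Let $S\subset\R^k$ be the set of rows of $W_0$, and let
$P=\{\vx:H_0^T\vx\ge\bz\}$. The factorizations of inner dimension $k$ are
$$H=G^TH_0,\qquad W=W_0G^{-T},$$
where $G$ ranges over the nonsingular $k\times k$ matrices. Let $T$ be the
simplicial cone generated by the columns $\vg_1,\ldots,\vg_k$ of $G$. Then $W$
and $H$ are nonnegative exactly when
$$S\subset T\subset P.$$
The function $\ve^TH_0^T\vx$ is positive on $P\setminus\{\bz\}$. Scaling
nonzero vectors so that it equals 1 turns $P$ into a polytope and $T$ into a
simplex, which gives INTERMEDIATE SIMPLEX.

Let $\vf_j^T$ be row $j$ of $G^{-1}$. Since $H(i,:)=\vg_i^TH_0$ and
$W(:,j)=W_0\vf_j$, a prescribed row determines $\vg_i$ and a prescribed column
determines $\vf_j$. Our algorithms begin by computing these vectors. They
answer {\bf no} if one of them does not exist, or if the prescribed $\vg_i$ or
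the prescribed $\vf_j$ are linearly dependent. Otherwise the subspace
\begin{equation}
E=\{W_0\vf:\ \vf^T\vg_i=0\mbox{ for all }i\notin I\}
\label{eq:E}
\end{equation}
has dimension $p$. It is computable from the input, and in every completion it
contains the columns $W(:,i)$, $i\in I$. The next proof applies the familiar
argument for rank two \cite{CR,Thomas} inside $E$.

\begin{theorem}
\label{thm:two}
If $I\cap J=\emptyset$ or $\min(p,q)\le2$, then NMF COMPLETION can be solved in
polynomial time with at most four linear programs, and every yes-instance has a
rational solution.
\end{theorem}

\begin{proof}
If $I\cap J=\emptyset$, each term of $A=\sum_iW(:,i)H(i,:)$ has a known factor,
so the constraints are linear. Otherwise, after transposing if necessary, we
may assume $p\le2$. The cone $E_+$ of nonnegative vectors in $E$ is pointed and
has dimension at most two. Compute a rational generator for each of its extreme
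rays, of which there are at most two. We claim that a yes-instance has a
solution in which $W(:,i)$ is one of these generators for each $i\in I\cap J$.
The theorem follows, since each of the at most four choices leaves linear
constraints.

For $i\in I\cap J$ we may move a positive scalar between $W(:,i)$ and $H(i,:)$,
so it suffices to put $W(:,i)$ on an extreme ray. When $p=1$ it is already on
one. Let $I=\{1,2\}$ with $1\in J$, and take any solution. For $\lambda\ge0$,
the replacement
$$W(:,1)\leftarrow W(:,1)-\lambda W(:,2),\qquad
H(2,:)\leftarrow H(2,:)+\lambda H(1,:)$$
preserves $WH$, the nonnegativity of $H$, and the prescribed data. The columns
of $W$ are nonnegative and independent. So there is a largest $\lambda$ for
which the new $W(:,1)$ is nonnegative, and this vector is nonzero and lies on
the boundary of $E_+$ in $E$. It is therefore on an extreme ray. If also
$2\in J$, repeat the step with the indices exchanged, which leaves $W(:,1)$
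unchanged.
\end{proof}

\section{Three unknown vertices are NP-hard}
\label{sec:three}

Theorem~\ref{thm:two} works because a finite set on a line has a smallest
enclosing interval. A planar set can have a continuum of minimal enclosing
triangles. We will hide an entire combinatorial search in the position of one
such triangle. The reduction passes through the following problem.

\vspace{0.1in}
\underline{\bf PRODUCT:} We are given integers $c\ge1$, $l\ge0$, $d\ge2c+1$ and
$B\ge1$, and polytopes $Q_0,\ldots,Q_l\subset[0,B]^{d-1}$ described by
inequalities with integer coefficients. Is there an $\vx\in Q_0$ such that
$x_{2i-1}x_{2i}\le1$ for $i=1,\ldots,c$ and, in case $l\ge1$,
$\vx\in Q_1+\cdots+Q_l$?

\vspace{0.1in}
Only $c=1$, $l=0$ is needed for three vertices. The general case is used in
Section~\ref{sec:exp}. Minimizing a product of two nonnegative variables over a
polytope was proved NP-hard by Matsui \cite{Matsui}, following work of Pardalos
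and Vavasis \cite{PV}. Boveroux et al.\ \cite{BCLL} use that problem to prove
hardness for linear programs with a parametric matrix. From \cite{Matsui,PV} we
take the idea of packing many choices into the digits of one number and
comparing its square with a linear substitute. We need a version with small
coefficients and only two dimensions per digit, however large the base.

\begin{lemma}
\label{lem:code}
Let $r,\nu\ge1$ be integers and $B=10(\nu+1)$. One can write down a polytope
$R\subset[0,B]^{2r}$ with $O(r\nu)$ inequalities, and affine functions
$\sigma_{i,a}$ for $1\le i\le r$ and $1\le a\le\nu$, all with integer
coefficients of magnitude $O(B^2)$, such that the following holds. The points
$\vx\in R$ with $x_1x_2\le1$ are in bijection with the tuples
$(a_1,\ldots,a_r)\in\{1,\ldots,\nu\}^r$, and the point belonging to a tuple
satisfies
$$\sigma_{i,a_i}(\vx)=0,\qquad \sigma_{i,a}(\vx)\ge1\quad(a\ne a_i).$$
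\end{lemma}

We call this point the {\em code} of the tuple.

\begin{proof}
Start with variables $s_1,t_1,\ldots,s_r,t_r$, and put $s_0=t_0=0$. Define the
affine functions
$$\theta_i=Bt_i-t_{i-1},\qquad
\rho_{i,a}=B^2s_i-s_{i-1}-2aBt_i+a^2,$$
and impose, for all $i$ and $a$,
\begin{equation}
1\le\theta_i\le\nu,\qquad 0\le s_i\le1,\qquad
4\rho_{i,a}\ge3|\theta_i-a|.
\label{eq:digits}
\end{equation}
By induction, $1/B\le t_i\le1/10$ for $i\ge1$. With $\Delta_i=s_i-t_i^2$ we have
the identity
\begin{equation}
\rho_{i,a}=B^2\Delta_i-\Delta_{i-1}+(\theta_i-a)^2+2t_{i-1}(\theta_i-a).
\label{eq:identity}
\end{equation}
Let $a$ be an integer nearest to $\theta_i$, and let
$\epsilon_i=|\theta_i-a|\le1/2$. Then \eqref{eq:digits} and \eqref{eq:identity}
give
$$B^2\Delta_i-\Delta_{i-1}\ge
\epsilon_i\left(\frac34-\frac12-\frac15\right)=\frac{\epsilon_i}{20}.$$
Since $\Delta_0=0$, every $\Delta_i$ is nonnegative. If $s_r\le t_r^2$, it
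follows that every $\Delta_i$ is zero and every $\theta_i$ is an integer.

Conversely, a tuple determines a unique point with $\theta_i=a_i$ and
$\Delta_i=0$ for all $i$. At that point \eqref{eq:identity} gives
$\rho_{i,a_i}=0$ and $\rho_{i,a}\ge\frac45|a_i-a|$, so \eqref{eq:digits} holds.

Finally, change to the variables
$$\vx=(1,s_r,s_1,t_1,\ldots,s_{r-1},t_{r-1})/t_r.$$
This map is a bijection from $\{t_r>0\}$ to $\{x_1>0\}$. An affine function of
the old variables, divided by $t_r$, is an affine function of $\vx$ with the
same coefficients. Let $R$ be given by the transformed inequalities
\eqref{eq:digits} and $x_1\ge1$, and let $\sigma_{i,a}=\rho_{i,a}/t_r$. The
claims follow from $x_1x_2=s_r/t_r^2$ and $1/B\le t_r\le1/10$.
\end{proof}

We now turn an instance of PRODUCT into a matrix. The first step makes the
linear constraints monotone. Put $M=(d-1)B$ and
\begin{align*}
\hat Q_0&=\{(\vx,\,M-\ve^T\vx):\vx\in Q_0\},\\
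\hat Q_j&=\{(B\ve-\vx,\,\ve^T\vx):\vx\in Q_j\}\qquad(j=1,\ldots,l),\\
\vz&=(\max(l,1)B\ve,\,M)\in\R^d.
\end{align*}
Each $\hat Q_j$ consists of nonnegative vectors in the hyperplane
$\ve^T\vu=M$. Take the inequalities that describe it within this hyperplane,
add a large multiple of the equation $\ve^T\vu=M$ to each, and append the
inequality $\ve^T\vu\ge M$. Call the resulting integer system
$C_j\vu\ge\vb_j$. Because $\ve^T\vz\ge2M$, a multiple of polynomial magnitude
ensures that
\begin{equation}
C_j\ge0,\qquad\vb_j\ge\bz,\qquad C_j\vz\ge\vb_j.
\label{eq:mono}
\end{equation}
The instance of PRODUCT is a yes-instance if and only if there are
$\vu_0,\ldots,\vu_l\in\R^d$ with
\begin{equation}
\begin{gathered}
\vu_j\ge\bz,\quad C_j\vu_j\ge\vb_j\quad(0\le j\le l),\qquad
\vu_0+\cdots+\vu_l\le\vz,\\
\ve^T\vu_0=M,\qquad u_{0,2i-1}u_{0,2i}\le1\quad(1\le i\le c).
\end{gathered}
\label{eq:system}
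\end{equation}
Indeed, when $l=0$ the bound $\vu_0\le\vz$ holds throughout $\hat Q_0$. When
$l\ge1$ we have $\ve^T\vz=(l+1)M$, so \eqref{eq:system} forces $\ve^T\vu_j=M$
for all $j$ and $\sum_j\vu_j=\vz$. Thus $\vu_j\in\hat Q_j$, and for the
corresponding points $\vx_j\in Q_j$ the equation $\sum_j\vu_j=\vz$ is
equivalent to $\vx_0=\vx_1+\cdots+\vx_l$.

Let $L=\Gamma M+1$, where $\Gamma\ge1$ is the largest entry of the matrices
$C_j$. We work in dimension $k_0=2c+l+1+d$, with coordinates
$$\vxi=(\xi_1,\ldots,\xi_{2c}),\qquad\vzeta=(\zeta_0,\ldots,\zeta_l),\qquad
\vy=(y_1,\ldots,y_d),$$
and we abbreviate $\eta=\ve^T\vxi$. The cone $P$ is defined by
\begin{align}
&\vxi\ge\bz,\quad\zeta_0+\eta\ge0,\quad\zeta_1,\ldots,\zeta_l\ge0,\quad
\vy+L\eta\ve\ge\bz,\label{eq:P1}\\
&C_j\vy-\zeta_j\vb_j+L\eta\ve\ge\bz\qquad(j=0,\ldots,l),\label{eq:P2}\\
&\ve^T\vy-M\zeta_0\ge0,\label{eq:P3}\\
&y_i+\zeta_0+\xi_i+L(\eta-\xi_i)\ge0\qquad(i=1,\ldots,2c).\label{eq:P4}
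\end{align}
The set $S$ consists of the following points $(\vxi,\vzeta,\vy)$:
$$\begin{array}{ll}
\va_i=(\bz,\bz,\ve_i),&i=1,\ldots,d,\\
\vr_i=(\ve_i,\bz,\bz),&i=1,\ldots,2c,\\
\vr'_i=(\ve_{2i-1}+\ve_{2i},-\ve_0,\bz),&i=1,\ldots,c,\\
\vv_j=(\bz,\ve_j,\vz),&j=0,\ldots,l,\\
\vv_*=(\bz,\ve,\vz).
\end{array}$$
Substitution, using \eqref{eq:mono}, shows that $S\subset P$. The points
$\va_i,\vr_i,\vv_j$ span $\R^{k_0}$, and the $k_0$ inequalities \eqref{eq:P1}
are linearly independent. Take the points of $S$ as the rows of $W_0$ and the
inequalities as the columns of $H_0$. Then $A=W_0H_0$ is a nonnegative integer
matrix of rank $k_0$.

The points $\va_i$ will be forced to be generators and will absorb slack, a
device taken from \cite{Vavasis}. To picture the rest, let $c=1$ and $l=0$,
drop $\vy$, and look at the plane $\zeta_0+\eta=1$. The other points of $S$
become the corners of the unit square, and \eqref{eq:P1} becomes the
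nonnegative quadrant. A triangle between them has two sides on the axes, and
its third side can pivot about $(1,1)$. The constraints \eqref{eq:P4} tie this
motion to the $\vy$ coordinates of the vertex above the origin.

\begin{lemma}
\label{lem:main}
There is a simplicial cone $T$ with $S\subset T\subset P$ if and only if
\eqref{eq:system} has a solution. In that case $T$ can be chosen with
generators $\va_1,\ldots,\va_d$, $\vg_0,\ldots,\vg_l$,
$\vh_1,\ldots,\vh_{2c}$ such that, in the expansion of any vector in this
basis, the coefficient of $\vh_i$ is $\xi_i$ and the coefficient of $\vg_j$ is
$\zeta_j$ for $j\ge1$.
\end{lemma}

\begin{proof}
Suppose $S\subset T\subset P$. We use the following fact three times: if a
finitely generated cone lies in a pointed cone $K$ and contains an extreme ray
of $K$, then one of its generators is on that ray. Generators will be rescaled
as convenient.

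Each $\va_i$ spans an extreme ray of the cone \eqref{eq:P1}, so
$\va_1,\ldots,\va_d$ are generators of $T$. Delete the $\vy$ coordinates. The
image of $T$ is generated by the images of the other generators, and it lies in
the cone
$$\vxi\ge\bz,\qquad\zeta_0+\eta\ge0,\qquad\zeta_1,\ldots,\zeta_l\ge0.$$
The image of $\vv_j$ spans an extreme ray of this cone. Hence $T$ has
generators
\begin{equation}
\vg_j=(\bz,\ve_j,\vu_j),\qquad j=0,\ldots,l,
\label{eq:g}
\end{equation}
for some vectors $\vu_j$. Now delete $\vzeta$ as well. The image of $T$ lies in
the orthant $\vxi\ge\bz$ and contains the images $\ve_i$ of the points $\vr_i$.
So the last $2c$ generators can be named $\vh_1,\ldots,\vh_{2c}$, where $\vh_i$
has $\vxi=\ve_i$.

We show that the vectors $\vu_j$ solve \eqref{eq:system}. Since $\vg_j\in P$,
we have $\vu_j\ge\bz$ and $C_j\vu_j\ge\vb_j$, and in particular
$\ve^T\vu_0\ge M$. The expansion
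\begin{equation}
\vv_*=\sum_j\vg_j+\Bigl(\bz,\bz,\vz-\sum_j\vu_j\Bigr)
\label{eq:vstar}
\end{equation}
shows that $\sum_j\vu_j\le\vz$.

Comparing $\vxi$ coordinates, we see that $\vr_i$ is $\vh_i$ plus a nonnegative
combination of $\vg_0,\ldots,\vg_l,\va_1,\ldots,\va_d$. For $j\ge1$, the
coordinate $\zeta_j$ is zero at $\vr_i$ and nonnegative at $\vh_i$, so $\vg_j$
does not occur. Let $\alpha_i\ge0$ be the coefficient of $\vg_0$. Then $\vh_i$
has $\vzeta=-\alpha_i\ve_0$, and
\begin{equation}
\vr_i-\alpha_i\vg_0=(\ve_i,-\alpha_i\ve_0,-\alpha_i\vu_0)
\label{eq:h}
\end{equation}
lies in $T$ and hence in $P$. The coefficient of $\vg_0$ in the expansion of
$\vr'_i$ is $\alpha_{2i-1}+\alpha_{2i}-1$, so
\begin{equation}
\alpha_{2i-1}+\alpha_{2i}\ge1.
\label{eq:alpha}
\end{equation}
At the point \eqref{eq:h}, inequality \eqref{eq:P3} reads
$\alpha_i(\ve^T\vu_0-M)\le0$. Some $\alpha_i$ is positive, and thus
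$\ve^T\vu_0=M$. At the same point, inequality $i$ of \eqref{eq:P4} reads
$\alpha_i\le1/(1+u_{0,i})$. For $u,u'\ge0$ we have
\begin{equation}
\frac1{1+u}+\frac1{1+u'}\ge1\quad\Longleftrightarrow\quad uu'\le1.
\label{eq:hyperbola}
\end{equation}
Therefore \eqref{eq:alpha} yields $u_{0,2i-1}u_{0,2i}\le1$, which completes
\eqref{eq:system}.

For the converse, take a solution of \eqref{eq:system}. Define $\vg_j$ by
\eqref{eq:g}, put $\alpha_i=1/(1+u_{0,i})\in(0,1]$, and let $\vh_i$ be the
point \eqref{eq:h}. Together with the $\va_i$, these vectors form a basis with
the stated coefficients. Let $T$ be the cone they generate.

Each $\vg_j$ lies in $P$ by \eqref{eq:system} and \eqref{eq:mono}. At $\vh_i$
we have $\eta=1$. Every entry of $\vu_0$ and of $C_j\vu_0$ is at most
$\Gamma M=L-1$, which gives \eqref{eq:P1} and \eqref{eq:P2}. Inequality
\eqref{eq:P3} and inequality $i$ of \eqref{eq:P4} hold with equality. For
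$i'\ne i$, inequality $i'$ of \eqref{eq:P4} reads $\alpha_i(1+u_{0,i'})\le L$,
which is true. Thus $T\subset P$.

Finally, \eqref{eq:alpha} holds by \eqref{eq:hyperbola}. The inclusion
$S\subset T$ follows from \eqref{eq:vstar} and
\begin{align*}
\vr_i&=\vh_i+\alpha_i\vg_0,\\
\vr'_i&=\vh_{2i-1}+\vh_{2i}+(\alpha_{2i-1}+\alpha_{2i}-1)\vg_0+(\bz,\bz,\vu_0),\\
\vv_j&=\vg_j+(\bz,\bz,\vz-\vu_j).\qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:main} tells us what may be prescribed. The rows of $H$ belonging
to the $\va_i$ are rows of $A$. The columns of $W$ belonging to the $\vh_i$ and
to $\vg_1,\ldots,\vg_l$ are columns of $W_0$. Prescribing all of these gives an
instance of NMF COMPLETION that is equivalent to the instance of PRODUCT. Its
pattern $(k_0,I_0,J_0)$ satisfies
$$|I_0|=2c+l+1,\qquad|J_0|=d+1,\qquad|I_0\cap J_0|=1,$$
where the common index is that of $\vg_0$.

This instance can be {\em padded} to any pattern $(k,I,J)$ with $k\ge k_0$ for
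which, after renumbering, $I\supset I_0$ and $J\supset J_0$. Replace $A$ by its
direct sum with the identity matrix of order $k-k_0$, factor that block as the
identity times the identity, and reveal only what the pattern requires. A
yes-instance stays a yes-instance. Conversely, every nonnegative rank-one term
in a factorization of a direct sum is supported in one block. So any exact NMF
of the padded matrix contains an exact NMF of $A$, and Lemma~\ref{lem:main}
applies.

\begin{theorem}
\label{thm:three}
For each fixed $p\ge3$, NMF COMPLETION is strongly NP-hard. Under ETH it cannot
be solved in time $f(k)N^{o(k)}$ for any computable $f$. Both statements hold
when restricted to $J=\{1,\ldots,k\}$, and also when restricted to
$|I\cap J|=1$. In addition, one may require every prescribed row of $H$ to be a
row of $A$ that occurs, up to scaling, as a row of $H$ in every exact NMF
of~$A$.
\end{theorem}

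\begin{proof}
We reduce from the problem of deciding whether a graph on $\{1,\ldots,\nu\}$
has a clique of size $r\le\nu$. This problem is NP-hard, and under ETH it has no
algorithm with running time $f(r)\nu^{o(r)}$ \cite{CHKX}. Take $R$ from
Lemma~\ref{lem:code}. Form $Q_0$ by adding the inequality
$$\sigma_{i,a}(\vx)+\sigma_{i',a'}(\vx)\ge1$$
whenever $i<i'$ and the vertices $a,a'$ are equal or nonadjacent. The code of a
tuple satisfies all these inequalities exactly when the tuple lists an
$r$-clique. We thus have an equivalent instance of PRODUCT with $c=1$, $l=0$
and $d=2r+1$.

The construction above turns it, in polynomial time, into an instance with
$|I_0|=3$ and $k_0=2r+4$. All its numbers are integers bounded by a polynomial
in $\nu$. Pad it with $p-3$ new indices and put them in $I$. Take either
$J=J_0$ or $J=\{1,\ldots,k\}$. The last assertion holds because the proof of
Lemma~\ref{lem:main} shows that every $T$ has the $\va_i$ among its generators.
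\end{proof}

The restriction $|I\cap J|=1$ shows that the first condition of
Theorem~\ref{thm:two} is sharp as well. Knowing one vector of every rank-one
term leaves a linear program, and a single exception makes the problem NP-hard.

\section{The exponent for larger blocks}
\label{sec:exp}

For the upper bounds we use a theorem of Renegar \cite{Renegar}. Consider $s$
polynomial equations and inequalities, strict or not, in $v$ real variables,
with degrees at most $D\ge2$ and integer coefficients of at most $\tau$ bits.
Their solvability can be decided in $(sD)^{O(v)}\tau^{O(1)}$ bit operations.
The first half of the next proof is the method of \cite{AGKM}, with the
prescribed data used to eliminate variables.

\begin{theorem}
\label{thm:upper}
NMF COMPLETION can be decided in time $(mn)^{O(pq)}N^{O(1)}$. For each fixed
$p$ it belongs to NP.
\end{theorem}

\begin{proof}
In the notation of Section~\ref{sec:two}, the prescribed columns of $W$ impose
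the equations $\vf_j^TG=\ve_j^T$, $j\notin J$. Check these on the prescribed
columns of $G$. Each of the other $p$ columns is then confined to an affine
space of dimension $q$, so $G$ depends on $pq$ parameters. The remaining
conditions are
$$(\det G)^2>0,\qquad H_0^TG\ge0,\qquad
(\det G)\,{\rm adj}(G)\,W_0^T\ge0.$$
These are $1+k(m+n)$ inequalities of degree at most $2p$. By multilinearity of
the determinant they can be expanded in time $(q+1)^{O(p)}N^{O(1)}$. Since
$p\le k\le\min(m,n)$, Renegar's theorem gives the first claim.

Now fix $p$. The columns $W(:,i)$, $i\in I$, lie in the space \eqref{eq:E}, so
they are linear functions of a parameter $\theta\in\R^{p^2}$. Their
nonnegativity and their prescribed values are linear conditions on $\theta$.
Collect all other unknown entries of $W$ and $H$ in a vector $\vx$. The
remaining conditions have the form $F(\theta)\vx=\vb$, $\vx\ge\bz$, where $F$
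is affine in $\theta$. If this system is feasible for some $\theta$, it has a
basic solution, which is determined by a nonsingular square submatrix of
$F(\theta)$. The certificate is the list of rows and columns of that submatrix.

By Cramer's rule, the statement that the submatrix is nonsingular and its basic
solution is feasible is a system of polynomial conditions on $\theta$. Their
number, degrees and coefficient lengths are polynomial in $N$. As the number of
variables is fixed, the polynomials can be computed by interpolation, and
Renegar's algorithm decides in polynomial time whether a suitable $\theta$
exists.
\end{proof}

\begin{theorem}
\label{thm:eth}
Assume ETH. There is a constant $\delta>0$ with the following property. Fix any
pattern $(k,I,J)$ with $I\cap J\ne\emptyset$, $\min(p,q)\ge3$ and
$pq\ge1/\delta$. Then NMF COMPLETION with this pattern cannot be decided in
time $O(N^{\delta pq})$.
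\end{theorem}

\begin{proof}
Under ETH there is a $\gamma>0$ such that SUBSET SUM with $\omega$ positive
integers of $O(\omega)$ bits cannot be solved in time $O(2^{\gamma\omega})$.
This follows from the sparsification lemma \cite{IPZ} and the usual reduction
from 3-SAT \cite{CLRS}, in which both the number of integers and their length
are linear in the number of variables plus clauses. Choose $\delta\le1/100$
with $240\delta<\gamma$. After transposing we may assume $p\le q$, and then
$q\ge10$. Put
$$c=\max(1,\lfloor p/10\rfloor),\qquad r=\lfloor q/6\rfloor,$$
so that $cr\ge pq/240$ and $5c+3r\le q$.

Given an instance of SUBSET SUM, let $V$ be the sum of its integers. Split them
into $cr$ groups of size at most $\lceil\omega/(cr)\rceil$, indexed by pairs
$(j,i)$ with $1\le j\le c$ and $1\le i\le r$. Let
$\nu=2^{\lceil\omega/(cr)\rceil}$, and list the subset sums of group $(j,i)$ as
$V_{j,i,1},\ldots,V_{j,i,\nu}$, with repetitions if necessary. Take $R$ and
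$\sigma_{i,a}$ from Lemma~\ref{lem:code}.

The instance of PRODUCT has three blocks of coordinates, of sizes $2c$, $2r-2$
and $r$, so $d=2c+3r-1$. Its box bound is $B=c\max(10(\nu+1),V)$. For
$1\le j\le c$, a point belongs to $Q_j$ if the following hold.
\begin{itemize}
\item Its first block is zero outside positions $2j-1$ and $2j$.
\item These two entries, followed by the second block, form a point $\vx\in R$.
\item Its third block $(\mu_1,\ldots,\mu_r)$ satisfies $0\le\mu_i\le V$ and
$|\mu_i-V_{j,i,a}|\le V\sigma_{i,a}(\vx)$ for all $i$ and $a$.
\end{itemize}
Let $Q_0$ consist of the points of the box whose third block sums to the
target.

In a point of $Q_1+\cdots+Q_c$, positions $2j-1$ and $2j$ come from the $j$th
summand alone. So the $j$th product constraint says that the point $\vx$ of
that summand is the code of some tuple $(a_1,\ldots,a_r)$. For such a code, the
conditions on the third block are equivalent to $\mu_i=V_{j,i,a_i}$ for all
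$i$. Hence PRODUCT has a solution exactly when one subset sum can be chosen
from each group so as to reach the target.

If $c\ge2$, apply the construction of Section~\ref{sec:three} with $l=c$. This
gives $|I_0|=3c+1$ and $k_0=5c+3r$. If $c=1$, apply it with $l=0$ to the single
polytope $Q_0\cap Q_1$. This gives $|I_0|=3$ and $k_0=3r+4$. In both cases
$|I_0|\le p$ and $k_0\le q$. We can therefore renumber so that the common index
of $I_0$ and $J_0$ lies in $I\cap J$, the rest of $I_0$ lies in $I$, and the
rest of $J_0$ lies in the part of $J$ not yet used. Pad the instance to the
pattern $(k,I,J)$.

The pattern is fixed, so the matrix has $O(1)$ rows, $O(\nu)$ columns and
entries of $O(\omega)$ bits. It is constructed in time $\nu\omega^{O(1)}$. An
algorithm with running time $O(N^{\delta pq})$ would thus solve SUBSET SUM in
time
$$\nu^{\delta pq}\omega^{O(1)}\le2^{240\delta\omega}\omega^{O(1)},$$
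contrary to the choice of $\delta$.
\end{proof}

\section{Consequences for local search}
\label{sec:local}

A search in the style of \cite{Vavasis} can test in polynomial time whether
some pair of vertices can be repositioned to give a solution. Unless
P${}={}$NP, it cannot do this for a given triple. The construction also shows,
with no complexity assumption, how far the triple case is from the convexity of
the one-vertex case. Apply it with $c=1$, $l=0$ and $Q_0=R$. Then $k=2r+4$, the
cone $P$ has $O(r\nu)$ facets, and the unknown generator $\vg_0$ has exactly
$\nu^r$ feasible positions up to scaling, one for each code.

Our hard instances depend on distinguishing numbers that are exponentially
close. This is unavoidable, as a grid search shows. Arora et al.\ \cite{AGKM}
use a related enumeration for approximate NMF of small rank.

\begin{theorem}
Fix $p\ge1$. Given a yes-instance of NMF COMPLETION with $J=\{1,\ldots,k\}$ and
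a positive integer $K$, one can find, in time polynomial in $N$ and $K$,
nonnegative $W$ and $H$ with the prescribed rows such that
$$\|A(i,:)-W(i,:)H\|_1\le\|A(i,:)\|_1/K\qquad(i=1,\ldots,m).$$
\end{theorem}

\begin{proof}
Delete the zero rows of $A$. Scale its other rows, and the prescribed rows of
$H$, to have sum 1. These scalings can be undone at the end. There is then an
exact completion in which every row of $H$, and hence every row of $W$, has
sum~1.

Let the columns of $Z\in\R^{m\times p}$ be a basis of the space \eqref{eq:E}.
Find $p$ rows of $Z$ whose determinant has the largest absolute value, and
change the basis so that they form an identity matrix. By Cramer's rule, all
entries of $Z$ now lie in $[-1,1]$. For $i\in I$ we have $W(:,i)=Z\theta_i$
with $\theta_i\in[0,1]^p$. Round the entries of $\theta_i$ to multiples of
$1/(Kp^2)$, and replace any negative entries of the resulting column by zero.
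This changes each entry of $W(:,i)$ by at most $1/(Kp)$. So each row of $WH$
changes by at most $1/K$ in the 1-norm.

Try all $(Kp^2+1)^{p^2}$ possibilities for the rounded vectors. Each one fixes
the columns $W(:,i)$, $i\in I$. Minimizing the largest row error over the other
unknowns is then a linear program, and one of these programs has value at most
$1/K$.
\end{proof}

\end{document}
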